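\documentclass[1p]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}

\title{Model-Free Estimation of the Score Distribution and Classification Error of a Tuned Linear Discriminant at Nearly the Test-Set Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When no data can be held out, the error of a classifier has to be estimated from the sample that produced it. For linear discriminant analysis (LDA) in high dimension, accurate estimates have been obtained from a Gaussian model, often together with a prior distribution. This paper shows that, up to logarithmic factors, neither is needed when the matrix in the discriminant is fixed or selected from a list. For any score that is a sum over the sample points, we estimate the entire distribution function of the score on future points. With probability $1-\delta$, the uniform error is at most $n^{-1/2}$ times a fixed power of $\log(n/\delta)$. This is a Dvoretzky--Kiefer--Wolfowitz inequality without a test set, and it assumes nothing about the distribution, the dimension, or the summands. It gives a Root-Mean-Square (RMS) error of order $n^{-1/2}$, up to logarithms, for LDA. The bound remains valid when the threshold is an arbitrary function of the data and the matrix is chosen arbitrarily among quasi-polynomially many candidates. It also holds for the Bayesian Minimum Mean-Square-Error (MMSE) error estimator under every prior. The exponent $1/2$ is optimal, whereas leave-one-out can have RMS of order $n^{-1/4}$ for LDA and can be inconsistent after tuning.
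\end{abstract}

\end{frontmatter}

\section{Introduction}

A designed classifier is useful only to the extent that its probability of misclassification, $\varepsilon$, is known. The accuracy of an estimate $\hat\varepsilon$ is usually measured by
\[
\mathrm{RMS}[\hat\varepsilon]=\sqrt{E[(\hat\varepsilon-\varepsilon)^2]} .
\]
An independent test set of size $n$ gives an RMS of order $n^{-1/2}$, and it gives more than this. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{DKW}, it estimates the errors at all thresholds at once, with enough confidence to compare many classifiers. We ask how much of this is possible from the training sample alone.

For LDA, the analytic study of this question has relied on the Gaussian model. Double-asymptotic RMS expressions are available for resubstitution and leave-one-out \cite{ZBD}. Zollanvari and Dougherty \cite{ZD} obtained them for the Bayesian MMSE estimator $\hat\varepsilon^B=E[\varepsilon\mid S_n]$ of Dalton and Dougherty \cite{DD}, with a known covariance matrix and a conjugate prior. When the dimension $p$ grows in proportion to $n$, the RMS averaged over the prior tends to zero. For fixed class means, however, it tends to a bias that is generally nonzero. Their motivation is that a distributional model permits accurate error estimation where model-free bounds are unavailable or uninformative.

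The classical model-free bounds are of two kinds. Uniform convergence bounds for resubstitution are of order $\sqrt{p/n}$ \cite{DGL}, so they say nothing when $p\geq n$. Stability bounds for leave-one-out \cite{RW,DW} can be free of dimension. For potential function rules, Devroye and Wagner \cite{DW} obtained an RMS of order $n^{-1/4}$, with a constant depending on the potential function, and showed that this order cannot be improved for leave-one-out in general. Sensitivity bounds for polynomial threshold functions \cite{Kane,OAI} lead no further along that route. Other choices of the number of folds are examined in \cite{NUW}. All stability bounds are lost if the threshold or the features are tuned by an unstable procedure.

Recent work asks whether any estimator at all can succeed for a given rule \cite{Gastpar,Feldman}, and for some rules none can. Closest to our approach is the work of Feldman et al.\ \cite{Feldman}. They combine resubstitution with leave-one-out to estimate the missing mass of a data-selected region, and use a tail bound to pay for the selection. We also combine the two estimators, but the way of dividing the work between them is learned from the data. We know of no earlier distribution-free and dimension-free bound of nearly parametric order for a linear discriminant that holds uniformly in its threshold.

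As in \cite{ZD}, sampling is stratified. The sample $S_n$ consists of $n_i$ independent points from $\Pi_i$, $i=0,1$, and the class probabilities $\alpha_0,\alpha_1$ are known. Unlike \cite{ZD}, we let $\Pi_0$ and $\Pi_1$ be arbitrary distributions on $\mathbb R^p$. LDA assigns $\mathbf x$ to class 1 when
\begin{equation}\label{W}
W(\mathbf x)=\Big(\mathbf x-\frac{\bar{\mathbf x}_0+\bar{\mathbf x}_1}{2}\Big)^T\mathbf\Sigma^{-1}(\bar{\mathbf x}_0-\bar{\mathbf x}_1)\leq c ,
\qquad c=\ln\frac{\alpha_1}{\alpha_0}.
\end{equation}
Its error is $\varepsilon=\alpha_0\varepsilon_0+\alpha_1\varepsilon_1$, where $\varepsilon_i$ is the error on class $i$. Here $\mathbf\Sigma$ is a given positive definite matrix, which need not be the covariance of either class. We construct an estimator for this rule and its tuned versions, and prove that it has the accuracy of a test set up to logarithmic factors.

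\section{Additive Scores}

Let $Z_1,\dots,Z_n$ be independent points with an unknown distribution $P$ on a standard Borel space $\mathcal X$. Given known measurable real functions $t$ and $K$, define the \emph{additive score} and its distribution function on future points by
\begin{equation}\label{score}
T(x)=t(x)+\sum_{j=1}^nK(x,Z_j),\qquad F(s)=P\{x:T(x)\leq s\}.
\end{equation}
The function $F$ is random because it depends on the sample. The kernel $K$ need not be bounded, symmetric, or continuous. We call its first argument the row and its second the column.

For LDA, take $T(\mathbf x)=\mathbf x^T\mathbf\Sigma^{-1}(\bar{\mathbf x}_0-\bar{\mathbf x}_1)$. Given the sample from one class, this is an additive score in the sample from the other. The threshold in (\ref{W}) is a quadratic function of the data. Thus even the untuned rule calls for $F$ at a data-dependent point.

A future point is scored against all $n$ columns. A training point $Z_i$ has only $n-1$ independent columns, and the diagonal entry $K(Z_i,Z_i)$ may be quite unlike the others. Resubstitution keeps this entry and leave-one-out deletes it. Deleting it can be fatal. If $K(x,z)=z$, $t=0$, and $Z_j=\pm1$, then $F$ is a point mass and every leave-one-out score misses it. The uniform error is then at least $1/2$ for every $n$. Our estimator instead imputes the diagonal, separately at each frequency of a Fourier expansion.

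Throughout, $n\geq2$, $0<\delta\leq1/2$, and $\log$ is to base 2. The letter $C$ denotes absolute constants that may change from line to line. Estimators may depend on the known functions and on $\delta$, but not on $P$. Every choice among finitely many objects is made according to a fixed order.

\section{Estimation of Product Functionals}

Fourier expansion turns the sum in (\ref{score}) into a product. Let $u(x,z)=u_x(z)$ take values in the $M$th roots of unity, $M\geq 2$, and let $|f(x)|\leq1$. We first estimate
\begin{equation}\label{phi}
\varphi=\int f(x)\prod_{j=1}^nu(x,Z_j)\,dP(x).
\end{equation}

Put
\[
q=4\lceil\log(nM/\delta)\rceil,\qquad R=4q,\qquad m=4\lfloor n/16\rfloor .
\]
From $Z_{m+1},\dots,Z_{4m}$ form $m$ \emph{landmarks} $a_1,\dots,a_m$ and $m$ pairs $(y_j,y_j')$, using each point once. For a function $w$ of modulus one, let
\[
\hat N(w)^2=\sum_{j=1}^m|w(y_j)-w(y_j')|^2 .
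\]
A \emph{word} in a collection of rows is a product of at most $q$ factors $u_a$ or $\bar u_a$, with $a$ in the collection. The empty product is allowed. Let $\mathcal W_k$ be the set of words in $a_1,\dots,a_k$.

The \emph{level} of $x$ is the least $k\in\{1,2,4,\dots\}$, $k\leq m$, such that $\hat N(u_x\bar v)\leq2R$ for some $v\in\mathcal W_k$. Let $v_x$ be such a word, and define the residual and the imputed diagonal entry by
\[
r_x=u_x\bar v_x,\qquad \hat r_x=\frac1m\sum_{j=1}^mr_x(y_j),\qquad \hat u(x)=v_x(x)\,\hat r_x .
\]
If there is no such $k$, set $\hat u(x)=0$ and let the level be $\bar k$, the least power of two exceeding $m$. The estimator is
\begin{equation}\label{est}
\hat\varphi=\frac1m\sum_{i=1}^mf(Z_i)\,\hat u(Z_i)\prod_{j\leq n,\ j\neq i}u(Z_i,Z_j).
\end{equation}
The part of a row explained by the landmarks is therefore resubstituted, and only the residual is left out. When the bound below exceeds 1, we simply take $\hat\varphi=0$. The proofs of all theorems are given in the Appendix.

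\begin{theorem}\label{t1}
For every $P$, with probability at least $1-\delta$,
\[
|\hat\varphi-\varphi|\leq \frac{C\log^7(nM/\delta)}{\sqrt n}.\qquad\blacksquare
\]
\end{theorem}

Two effects cancel in the proof. Resubstituting words in $k$ landmarks costs a factor of about $\sqrt k$. But rows that need $k$ landmarks seldom satisfy short multiplicative relations with one another, and this gains a factor of about $\sqrt k$ in every moment up to order $q$.

\section{Estimation of the Score Distribution}

\subsection{A Fixed Threshold}

If $K$ takes integer values with few digits, the indicator of $\{T(x)\leq s\}$ is a combination of products whose coefficients have a small absolute sum. A real kernel may involve arbitrarily many scales. We show that, outside a few exceptional columns, each row can nevertheless be replaced by an integer row with $O(\log^2(n/\delta))$ binary digits.

\begin{theorem}\label{t2}
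For every additive score and every fixed $s$, there is an estimator $\tilde F(s)$ such that, for every $P$, with probability at least $1-\delta$,
\[
|\tilde F(s)-F(s)|\leq\frac{C\log^{19}(n/\delta)}{\sqrt n}.\qquad\blacksquare
\]
\end{theorem}

\subsection{All Thresholds Simultaneously}

No fixed grid of thresholds suffices, since $F$ may have jumps, or arbitrarily steep parts, at locations that move continuously with the sample. We construct a grid that moves with them. Each of its points is itself additive in a reserved part of the sample, so Theorem \ref{t2} applies to it. This gives the main result.

\begin{theorem}\label{t3}
For every additive score there is an estimator $\hat F:\mathbb R\to[0,1]$ such that, for every $P$, with probability at least $1-\delta$,
\begin{equation}\label{main}
\sup_{s\in\mathbb R}|\hat F(s)-F(s)|\leq\frac{C\log^{38}(n/\delta)}{\sqrt n}.\qquad\blacksquare
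\end{equation}
\end{theorem}

\section{RMS of Error Estimation for LDA}

Fix a finite list $\mathcal L$ of $p\times p$ matrices. A \emph{tuned linear discriminant} chooses $\mathbf A\in\mathcal L$ and $\tau\in\mathbb R$ by any measurable procedure applied to $S_n$. It assigns $\mathbf x$ to class 1 when
\begin{equation}\label{tuned}
\mathbf x^T\mathbf A(\bar{\mathbf x}_0-\bar{\mathbf x}_1)\leq\tau .
\end{equation}
The rule (\ref{W}) has $\mathcal L=\{\mathbf\Sigma^{-1}\}$. Larger lists describe a choice among feature sets of any size, or a covariance model whose parameters are fitted to finite precision.

\begin{theorem}\label{t4}
Let $n_0,n_1\geq2$. Every tuned linear discriminant has an error estimator $\hat\varepsilon$ such that, for every $p$ and all $\Pi_0,\Pi_1$,
\begin{equation}\label{rms}
\mathrm{RMS}[\hat\varepsilon]\leq C\sum_{i=0}^1\alpha_i\frac{\log^{38}(n_i|\mathcal L|)}{\sqrt{n_i}} .
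\end{equation}
Under any prior on $(\Pi_0,\Pi_1)$, the unconditional RMS of $\hat\varepsilon^B$ satisfies the same bound. \quad$\blacksquare$
\end{theorem}

The proof bounds the deviation for all $(\mathbf A,\tau)$ simultaneously, so one may tune by minimizing the estimated error itself. The expected excess error over the best classifier of the form (\ref{tuned}), trained on the full sample, is then at most twice (\ref{rms}). The two estimated distribution functions also give the whole receiver operating characteristic curve.

\section{Examination of the RMS Bound}

A one-dimensional example shows that the power of $n$ cannot be improved. Let $\mathbf\Sigma=1$ and $\alpha_0=1/2$, let $\Pi_1$ be the point mass at 0, and let $\Pi_0$ put masses $\theta$ and $1-\theta$ on $1$ and $-1$. Then $\varepsilon_1=0$, and $\varepsilon_0$ equals $1-\theta$, $\theta$, or $1$ according as $\bar x_0$ is positive, negative, or zero. Under a uniform prior, the expected posterior variance of $\theta$ is $1/(6(n_0+2))$. The event $\bar x_0=0$ contributes at most $1/(4(n_0+1)(n_0+3))$, which is at most half of this. Hence every estimator has worst-case RMS at least $(48(n_0+2))^{-1/2}$.

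The same example, a version of the familiar majority example \cite{DW,DGL}, shows that leave-one-out does not satisfy (\ref{rms}). Take $\theta=1/2$ and $n_0$ odd. With probability of order $n_0^{-1/2}$ the class-0 points sum to $\pm1$. On this event $\varepsilon_0=1/2$, while every deleted class-0 point is misclassified. The RMS is therefore at least of order $n_0^{-1/4}$. Now let $\tau=\pm2$ in (\ref{tuned}) according to the parity of the number of points equal to 1. Then $\varepsilon_0$ is 0 or 1, while its leave-one-out estimate tends to $1/2$, even though the tuning is repeated after each deletion.

For general additive scores, some dependence on the size of the list is necessary. Selecting among $2^n+1$ fixed functions can already make consistent estimation impossible \cite{Feldman}. Theorem \ref{t4} retains the rate $n^{-1/2+o(1)}$ whenever $\log|\mathcal L|=n^{o(1)}$ and the class sizes are comparable.

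Finally, (\ref{rms}) holds for each fixed pair of distributions. Under the double-asymptotic conditions of \cite{ZD}, the conditional RMS of $\hat\varepsilon$ thus tends to zero for every sequence of means, including those for which $\hat\varepsilon^B$ retains a bias.

\section{Conclusion}

For additive scores, the training sample provides the uniform accuracy of an independent test set, up to a power of $\log(n/\delta)$. In particular, the model-free minimax RMS for LDA with a fixed matrix and comparable class sizes is $n^{-1/2}$ up to logarithms, in every dimension and however the threshold is chosen.

The result concerns rates. The logarithmic exponents are large and have not been optimized, and the construction uses exhaustive searches, so it does not compete with a correct prior at practical sample sizes. We have not obtained the exact sub-Gaussian dependence on $\delta$ of the DKW inequality. Nor does the theorem cover the inverse of an unrestricted sample covariance matrix, which makes the score nonadditive.

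\section*{Appendix}

\section*{Proof of Theorem 1}

We may assume $n\geq Cq^{14}$. Write $Pw=\int w\,dP$, and for $|w|=1$ put
\[
N(w)^2=mE|w(Z_1)-w(Z_2)|^2=2mP|w-Pw|^2=2m(1-|Pw|^2).
\]
Then $N(\bar w)=N(w)$, $N(ww')\leq N(w)+N(w')$, and
\begin{equation}\label{decay}
|Pw|^{m/2}\leq e^{-N(w)^2/8},\qquad e^{-R^2/8}\leq n^{-2q}.
\end{equation}
We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|_2$ for the $L^2$ norm of a function under $P$ or a power of $P$.

The first lemma says that the nearly constant members of a finite group are all close to their means at most points. Related counting bounds appear in the sparsification of codes and Cayley graphs \cite{KPS,Hsieh}.

\begin{lemma}\label{group}
Let $\mathcal G$ be a finite multiplicative group of measurable functions of modulus one, and let $0<\eta\leq1/2$. Define
\[
\sigma(z)=\max\{|w(z)-Pw|:\ w\in\mathcal G,\ P|w-Pw|^2\leq\eta^2\}.
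\]
Then $\|\sigma\|_2^2\leq C\eta^2\log(2|\mathcal G|)\log(2/\eta)$.
\end{lemma}

\noindent\emph{Proof.}
Fix $\lambda\geq40\eta$. Suppose that $\sigma(z)>\lambda$, with the maximum attained at $w$. Write $w=\zeta e^{\mathrm i\theta}$, where $\zeta=Pw/|Pw|$ and $\theta$ takes values in $(-\pi,\pi]$. Since $1-|Pw|\leq\eta^2$,
\[
|\theta(z)|\geq\lambda-\eta^2\geq\lambda/2,\qquad
P\theta^2\leq\frac{\pi^2}{4}P|w-\zeta|^2\leq5\eta^2 .
\]
Raising $w$ to the power $\lfloor\pi/|\theta(z)|\rfloor\leq2\pi/\lambda$ gives an element $\zeta_ze^{\mathrm i\vartheta_z}$ of $\mathcal G$, with $\zeta_z$ constant, such that
\begin{equation}\label{angle}
\pi/2\leq|\vartheta_z(z)|\leq\pi,\qquad P\vartheta_z^2\leq200\eta^2/\lambda^2 .
\end{equation}

Draw $z_1,\dots,z_J$ independently from $P$, where $J=\lfloor\lambda^2/(1600\eta^2)\rfloor\geq1$. Condition on these points and let $I=\{i:\sigma(z_i)>\lambda\}$. Let $b_i$, $i\in I$, be independent fair bits. Encode them by a message with two parts: the group element $\prod_{i\in I}(\zeta_{z_i}e^{\mathrm i\vartheta_{z_i}})^{b_i}$, and the argument of $\prod_{i\in I}\zeta_{z_i}^{b_i}$ rounded to a multiple of $\pi/8$. There are at most $16|\mathcal G|$ messages.

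For $j\in I$, the message determines
\[
b_j\vartheta_{z_j}(z_j)+\sum_{i\in I\setminus\{j\}}(b_i-\tfrac12)\vartheta_{z_i}(z_j)
\]
modulo $2\pi$, to within $\pi/16$. The two possible values of the first term are at least $\pi/2$ apart on the circle. Choosing the nearer one recovers $b_j$ whenever the second term is less than $1/2$ in absolute value. By Chebyshev's inequality, the probability of error satisfies $e_j\leq\sum_{i\in I\setminus\{j\}}\vartheta_{z_i}(z_j)^2$.

The binary entropy of $e_j$ is at most $2\sqrt{e_j}\leq\frac12+2e_j$. Independence of the bits and Fano's inequality therefore give
\[
\log(16|\mathcal G|)\geq\frac{|I|}2-2\sum_{i\in I}\sum_{j\neq i}\vartheta_{z_i}(z_j)^2 .
\]
By (\ref{angle}), the expectation of the right side over the $z_i$ is at least $JP\{\sigma>\lambda\}/4$. Hence $P\{\sigma>\lambda\}\leq C\eta^2\lambda^{-2}\log(2|\mathcal G|)$ for $\lambda\geq40\eta$. Since $\sigma\leq2$, integration proves the lemma. \quad$\blacksquare$

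\medskip
Let $\pi_k(x)$ be the probability that $N(u_x\bar v)>R$ for every word $v$ in $k-1$ independent rows drawn from $P$. Call $x$ \emph{$k$-isolated} if $\pi_k(x)\geq1/2$. We use two families of random variables,
\[
U_x=\prod_{j=1}^mu_x(Z_j),\qquad \chi_x=\prod_{j=1}^{m/4}u_x(Y_j)\bar u_x(Y_j'),
\]
where the $Y_j,Y_j'$ are auxiliary independent points from $P$. A superscript $\pm$ denotes a quantity or its complex conjugate. If $\beta=\prod_lu_{x_l}^{\pm}$, then
\begin{equation}\label{corr}
E\prod_lU_{x_l}^\pm=(P\beta)^m,\qquad E\prod_l\chi_{x_l}^\pm=|P\beta|^{m/2}.
\end{equation}
The next lemma adapts Rudin's moment argument for lacunary series \cite{Rudin}.

\begin{lemma}\label{iso}
Let $1\leq k\leq m$, and let $g$ vanish outside the $k$-isolated rows. Then
\[
\Big\|\int g(x)\chi_x\,dP(x)\Big\|_q\leq\frac{4q\|g\|_2}{\sqrt k}.
\]
The same holds with $U_x$ in place of $\chi_x$.
\end{lemma}

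\noindent\emph{Proof.}
Draw independent rows $X_1,\dots,X_k$. Put $g_i=g(X_i)/\pi_k(X_i)$ if $X_i$ is $k$-isolated and $N(u_{X_i}\bar v)>R$ for every word $v$ in the other rows. Otherwise put $g_i=0$. The integral is the expectation over these rows of $k^{-1}\sum_ig_i\chi_{X_i}$.

Fix the rows, let $G^2=\sum_i|g_i|^2$, and expand $E|\sum_ig_i\chi_{X_i}|^q$, recalling that $q$ is even. By (\ref{decay}) and (\ref{corr}), the terms in which some index occurs exactly once contribute at most $n^{-2q}(\sum_i|g_i|)^q\leq G^q$. The other terms correspond to at most $q^q$ partitions of the $q$ positions into parts of size at least two, and each partition contributes at most $G^q$. The $L^q$ norm is thus at most $2qG$. Minkowski's inequality and $EG\leq2\sqrt k\|g\|_2$ finish the proof. The argument for $U_x$ is identical. \quad$\blacksquare$

\medskip\noindent\emph{Step 1: good rows.}
For a level $k$ put $k^*=\lfloor k/(2q)\rfloor$. Call $x$ \emph{good} if both of the following hold.
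\begin{enumerate}
\item[(i)] For every $w=u_x\bar v$ with $v\in\mathcal W_m$: $N(w)\leq R$ implies $\hat N(w)\leq2R$; $\hat N(w)\leq2R$ implies $N(w)\leq4R$; and $|m^{-1}\sum_jw(y_j)-Pw|\leq4R/\sqrt m$.
\item[(ii)] For every power of two $k\leq\bar k$ with $k^*\geq1$, either $x$ is $k^*$-isolated or $N(u_x\bar v)\leq R$ for some $v\in\mathcal W_{k/2}$.
\end{enumerate}
Fix $x$. Given the landmarks, $\hat N(w)^2$ is a sum of independent variables in $[0,4]$ and has mean $N(w)^2$. The Chernoff and Hoeffding bounds show that (i) fails for a given word with probability at most $5e^{-R^2/2}$. There are at most $n^q$ words.

For (ii), the first $k/2$ landmarks contain $q$ disjoint groups of size $k^*-1$. If $x$ is not $k^*$-isolated, each group independently supplies a suitable word with probability more than $1/2$. There are at most $q$ levels, so $x$ is bad with probability at most $(q+1)2^{-q}\leq\delta/(4n)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the bad rows have $P$-measure at most $1/n$ and include none of $Z_1,\dots,Z_m$.

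From now on, condition on $Z_{m+1},\dots,Z_n$ and absorb their factors $u(x,Z_j)$ into $f(x)$. Let $\mathcal X_k$ be the set of good rows of level $k$. Define $\varphi_k$ and $\hat\varphi_k$ by (\ref{phi}) and (\ref{est}), with $f$ set to zero outside $\mathcal X_k$. We shall prove that
\begin{equation}\label{goal}
\|\hat\varphi_k-\varphi_k\|_q\leq Cq^{11/2}/\sqrt m .
\end{equation}
Summing over the levels and applying Markov's inequality, with $2^{-q}\leq\delta/2$, then proves the theorem.

If $k^*\geq1$, every row of $\mathcal X_k$ is $k^*$-isolated, since otherwise (i) and (ii) would make its level at most $k/2$. By Lemma \ref{iso}, every $g$ supported on $\mathcal X_k$ satisfies
\begin{equation}\label{lambda}
\Big\|\int g(x)\chi_x\,dP(x)\Big\|_q\leq\frac{8q^{3/2}\|g\|_2}{\sqrt k},
\end{equation}
and likewise for $U_x$. This inequality is trivial when $k^*=0$. Since $\hat\varphi_{\bar k}=0$, it proves (\ref{goal}) for $k=\bar k$. Assume henceforth that $k\leq m$.

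\medskip\noindent\emph{Step 2: expansion of the moment.}
Write $\hat\varphi_k=m^{-1}\sum_iA_i$. The $q$th power of the left side of (\ref{goal}) is the average, over $(i_1,\dots,i_q)\in\{1,\dots,m\}^q$, of
\begin{equation}\label{tuple}
E\prod_{l=1}^q(A_{i_l}-\varphi_k)^{\pm},
\end{equation}
with half of the factors conjugated. Fix a tuple. Let $I$ be the set of positions whose index occurs exactly once, and let $s=|I|$.

Write each copy of $\varphi_k$ as an integral over a new independent row, and expand the differences. Position $l$ then has a row $x_l$, which is $Z_{i_l}$ if $A_{i_l}$ is chosen and is the new row otherwise. Fix one of the at most $2^q$ choices for the positions outside $I$, and condition on their rows and on their columns $Z_{i_l}$. For every choice at the positions in $I$, the rows $(x_l)_{l\in I}$ have the same distribution $P^I$, so these terms can be combined under one integral. They vanish unless all rows lie in $\mathcal X_k$.

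Given the rows, put $\beta=\prod_{l=1}^qu_{x_l}^\pm$ and $\rho=P\beta$. Each column whose index is absent from the tuple integrates to $\rho$, and there are at least $m/2$ such columns. For $l\in I$, column $i_l$ contributes
\[
\beta_l=\hat u(x_l)^\pm\prod_{j\neq l}u_{x_j}(x_l)^\pm
\]
if $A_{i_l}$ is chosen, and it integrates to $\rho$ otherwise. The remaining factors have modulus at most one and do not depend on the choices in $I$. Hence (\ref{tuple}) is bounded in absolute value by
\begin{equation}\label{integral}
2^q\sup\int_{\mathcal X_k^I}|\rho|^{m/2}\prod_{l\in I}|\beta_l-\rho|\,dP^I ,
\end{equation}
where the supremum is over the rows $x_l\in\mathcal X_k$, $l\notin I$.

\medskip\noindent\emph{Step 3: the size of each factor.}
Let $\eta=8qR/\sqrt m\leq1/2$ and $e(x,z)=|r_x(z)-Pr_x|$. For $x\in\mathcal X_k$ we have $N(r_x)\leq4R$, so
\begin{equation}\label{ebound}
\|e(x,\cdot)\|_2\leq3R/\sqrt m\leq\eta .
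\end{equation}
Apply Lemma \ref{group} to the group generated by $u_{a_1},\dots,u_{a_k}$, which has at most $M^k$ elements. The resulting function satisfies
\begin{equation}\label{sbound}
\|\sigma\|_2\leq Cq\eta\sqrt k .
\end{equation}

Where $N(\beta)>R$, the integrand in (\ref{integral}) is at most $2^qn^{-2q}\leq\eta^s$. Suppose that $N(\beta)\leq R$. The function $V=\prod_lv_{x_l}^\pm$ belongs to the group, and $N(V)\leq R+4qR$. Thus $P|V-PV|^2\leq\eta^2$, and $|V(z)-PV|\leq\sigma(z)$ for every $z$. Moreover,
\[
\beta_l=V(x_l)\,\hat r_{x_l}^\pm\prod_{j\neq l}r_{x_j}(x_l)^\pm,\qquad
\rho=P\Big(V\prod_jr_{x_j}^\pm\Big).
\]
Compare both expressions with $PV\prod_jPr_{x_j}^\pm$, one factor at a time. By (i) and (\ref{ebound}),
\begin{equation}\label{factor}
|\beta_l-\rho|\leq\sigma(x_l)+\eta+\sum_{j\neq l}e(x_j,x_l).
\end{equation}

\medskip\noindent\emph{Step 4: integration.}
Insert (\ref{factor}) into (\ref{integral}), drop the restriction $N(\beta)\leq R$, and expand the product into $(q+1)^s$ nonnegative terms. For one such term, draw an arrow from $l$ to $j$ whenever $e(x_j,x_l)$ is selected with $j\in I$. Each vertex has at most one outgoing arrow. Each connected component $\mathcal C\subseteq I$ is therefore a tree directed toward a root, or has exactly one cycle, of length at least two.

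Let $g_{\mathcal C}$ be the product of the factors selected by the vertices of $\mathcal C$, restricted to $\mathcal X_k^{\mathcal C}$, and put
\[
\Xi_{\mathcal C}=\int g_{\mathcal C}\prod_{l\in\mathcal C}\chi_{x_l}^\pm\,dP^{\mathcal C}.
\]
By (\ref{corr}), the integral of the term equals $E\big[\prod_{l\notin I}\chi_{x_l}^\pm\prod_{\mathcal C}\Xi_{\mathcal C}\big]$. There are at most $q$ components, so H\"older's inequality bounds it by $\prod_{\mathcal C}\|\Xi_{\mathcal C}\|_q$.

Suppose first that $g_{\mathcal C}$ contains no factor $\sigma$. Integrate out the leaves successively. By (\ref{ebound}), each contributes at most $\eta$. What remains is either a root, which contributes at most $\eta$, or a cycle of length $h\geq2$. The integral over the cycle is the trace of the $h$th power of the kernel $e$ on $\mathcal X_k$. It is at most $\eta^h$, because this kernel has Hilbert--Schmidt norm at most $\eta$. Thus $|\Xi_{\mathcal C}|\leq\int g_{\mathcal C}\,dP^{\mathcal C}\leq\eta^{|\mathcal C|}$.

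If $g_{\mathcal C}$ contains $\sigma$, then $\mathcal C$ is a tree with that factor at its root. Apply (\ref{lambda}) in the root variable with the other variables fixed, and then use the Minkowski and Cauchy--Schwarz inequalities. Integrating out the leaves in $g_{\mathcal C}^2$ and using (\ref{sbound}), we get
\[
\|\Xi_{\mathcal C}\|_q\leq\frac{8q^{3/2}}{\sqrt k}\|g_{\mathcal C}\|_2
\leq\frac{8q^{3/2}}{\sqrt k}\|\sigma\|_2\,\eta^{|\mathcal C|-1}
\leq Cq^{5/2}\eta^{|\mathcal C|}.
\]

Since $\eta=32q^2/\sqrt m$, expression (\ref{integral}) is at most $2^{q+1}(Cq^{11/2}/\sqrt m)^s$. For a given set $I$, the other positions use at most $(q-s)/2$ distinct indices. The fraction of tuples having this $I$ is therefore at most $q^{q-s}m^{-(q-s)/2}$. Summing over the $2^q$ sets $I$ proves (\ref{goal}). \quad$\blacksquare$

\section*{Proof of Theorem 2}

Absorb $s$ into $t$, so that $s=0$. Put $L=\log(n/\delta)$. We may assume $n\geq CL^{38}$.

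\medskip\noindent\emph{Step 1: integer kernels.}
Let $\kappa(x,z)$ be an integer kernel with $|\kappa|\leq H$, where $H$ is a positive integer, and let $\theta(x)\in\mathbb Z\cup\{-\infty\}$. Put $M=2nH+1$. For integers $|y|\leq nH$, discrete Fourier expansion gives
\[
\mathbf 1\{y\leq\theta(x)\}=\sum_{|\omega|\leq nH}\frac{f_\omega(x)}{1+|\omega|}e^{2\pi\mathrm i\omega y/M},\qquad|f_\omega(x)|\leq1 .
\]
Indeed, the coefficient at $\omega\neq0$ is a geometric sum of modulus at most $1/(M|\sin(\pi\omega/M)|)\leq1/(2|\omega|)$. Apply Theorem \ref{t1} at each frequency, with failure probability $\delta/M$. This estimates
\[
P\Big\{x:\sum_j\kappa(x,Z_j)\leq\theta(x)\Big\}
\]
to within $C\log^8(nH/\delta)/\sqrt n$, with probability at least $1-\delta$.

\medskip\noindent\emph{Step 2: the structure of a real row.}
Put
\[
D=100\lceil L\rceil,\qquad J=D^2,\qquad\delta_0=(\delta/n)^{50},\qquad Q=\mathbb Z^D\cap[-4n^2,4n^2]^D,
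\]
and keep $m=4\lfloor n/16\rfloor\geq n/5$. Call the first $m$ sample points the \emph{pilot}. Choose disjoint blocks $B_1,\dots,B_J\subseteq\{m+1,\dots,2m\}$, each of size $n'=\lfloor m/J\rfloor$. The next lemma combines the dissociated-set argument of inverse Littlewood--Offord theory \cite{TV} with sample compression \cite{LW}.

\begin{lemma}\label{structure}
Let $\xi_1,\dots,\xi_n$ be independent, identically distributed real variables. From $\xi_1,\dots,\xi_m$ alone one can construct $\ell\geq0$, a vector $\mathbf g\in\mathbb R^D$ with last coordinate $\ell/(4n)$, and a set $\mathcal D\subseteq\mathbb R$ with the following properties.
\begin{enumerate}
\item[(a)] Each $y\in\mathcal D$ satisfies $|y-\mathbf g^T\mathbf h(y)|\leq\ell/(4n)$ for some $\mathbf h(y)\in\mathbb Z^D\cap[-4n,4n]^D$.
\item[(b)] With probability at least $1-\delta_0$, some block is \emph{clean}, meaning that all its values lie in $\mathcal D$.
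\item[(c)] For each fixed $y$, $\Pr\{|\sum_{j=1}^n\xi_j-y|<\ell/2\}\leq\delta_0$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
The \emph{gap} of an index set is the least distance between the sums of the $\xi_j$ over two distinct subsets of equal size. Singletons have infinite gap, and enlarging a set cannot increase its gap. Let $\ell$ be the largest gap of a $D$-element subset of the pilot, attained at $I_0$. Let $I_1$ be a subset of the pilot that is maximal under inclusion among those with gap greater than $\ell$. Then $1\leq|I_1|<D$.

Let $\mathcal D$ consist of the numbers within distance $\ell$ of some sum $\sum_{j\in I_1}h_j\xi_j$ with $h_j\in\{-1,0,1\}$. Let $\mathbf g$ list the values $\xi_j$, $j\in I_1$, then zeros, then $\ell/(4n)$. Property (a) is immediate.

Every pilot value lies in $\mathcal D$. This is clear for indices in $I_1$. Adding any other pilot index $i$ to $I_1$ creates two distinct subsets of equal size whose sums differ by at most $\ell$. Since $I_1$ has gap greater than $\ell$, exactly one of them contains $i$, so $\xi_i\in\mathcal D$.

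The set $\mathcal D$ is determined by the values at $I_0$ and $I_1$, and there are at most $m^{2D}$ choices of these index sets. Put $\gamma=6D(\ln m)/m$. For a fixed choice, the probability that the resulting set omits mass greater than $\gamma$, yet contains the other pilot values, is at most $e^{-\gamma m/2}=m^{-3D}$. So $\mathcal D$ omits mass at most $\gamma$, except with probability at most $m^{-D}$. In that case the expected number of block values outside $\mathcal D$ is at most $n\gamma\leq J/4$. By the Chernoff bound, their number reaches $J$ with probability at most $e^{-J/2}$. This proves (b).

For (c), generate the sample by taking a uniformly random $n$-subset $\Omega$, in random order, of a pool of $2n$ independent values. Condition on the pool. Let $I$ be a $D$-subset of the pool with the largest gap $\ell'$, so that $\ell'\geq\ell$. Given $\Omega\setminus I$, the set $\Omega\cap I$ is uniform among the subsets of $I$ of a known size $k$. At most one of these brings the total within distance less than $\ell'/2$ of $y$. The probability in (c) is thus at most
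\[
\sum_{k=0}^D\frac{\Pr\{|\Omega\cap I|=k\}}{\binom Dk}\leq(D+1)\Big(\frac n{2n-D}\Big)^D\leq(D+1)(2/3)^D\leq\delta_0 .
\]
The first inequality holds because each summand is the probability that $\Omega\cap I$ equals a specified set. \quad$\blacksquare$

\medskip\noindent\emph{Step 3: reduction to integer kernels.}
Apply Lemma \ref{structure} to $\xi_j=K(x,Z_j)$ for each $x$, obtaining $\ell_x$, $\mathbf g_x$, $\mathcal D_x$, and $\mathbf h_x$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$ all rows outside a set of measure $1/n$ have a clean block and satisfy $|T(x)|\geq\ell_x/2$. Put
\begin{equation}\label{tl}
t_l(x)=t(x)+\sum_{j\notin B_l}K(x,Z_j).
\end{equation}
If $B_l$ is clean for $x$, the vector $\mathbf h=\sum_{j\in B_l}\mathbf h_x(K(x,Z_j))$ belongs to $Q$, and $|T(x)-t_l(x)-\mathbf g_x^T\mathbf h|\leq\ell_x/4$. On the above event, $F(0)$ is therefore within $1/n$ of $\sum_lG_l$, where
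\[
G_l=P\{x:\ B_l\text{ is the first clean block for }x,\ t_l(x)+\mathbf g_x^T\mathbf h\leq0\}.
\]
This includes rows with $\ell_x=0$, for which the approximation of $T(x)$ is exact.

We replace $\mathbf g_x$ by an integer vector inducing the same order on $Q$, a standard device (compare \cite{FT,Servedio}). For each $\mathbf v\in Q-Q$, impose $\mathbf b^T\mathbf v\geq1$ if $\mathbf g_x^T\mathbf v>0$, and $\mathbf b^T\mathbf v=0$ if $\mathbf g_x^T\mathbf v=0$. The resulting polyhedron contains a large multiple of $\mathbf g_x$. It contains no line, since every coordinate is constrained, so it has a vertex. By Cramer's rule, a positive multiple $\mathbf b_x$ of this vertex is integral, with entries bounded by $D!(8n^2)^D$. Thus $|\mathbf b_x^T\mathbf v|\leq H_0$ on $Q$, for a fixed integer $H_0$ with $\log H_0\leq CL^2$.

Condition on the points outside $B_l$. Let $\theta(x)$ be the largest value of $\mathbf b_x^T\mathbf v$ among the $\mathbf v\in Q$ with $t_l(x)+\mathbf g_x^T\mathbf v\leq0$. Set $\theta(x)=-\infty$ if there is no such $\mathbf v$ or if an earlier block is clean. Define
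\[
\kappa(x,z)=\begin{cases}\mathbf b_x^T\mathbf h_x(K(x,z)),&K(x,z)\in\mathcal D_x,\\3H_0,&\text{otherwise.}\end{cases}
\]
If $B_l$ is not clean, the sum of $\kappa(x,Z_j)$ over $B_l$ is at least $2H_0>\theta(x)$. Consequently,
\[
G_l=P\Big\{x:\sum_{j\in B_l}\kappa(x,Z_j)\leq\theta(x)\Big\}.
\]
Both $\kappa$ and $\theta$ are known from the points outside $B_l$. Step 1, with failure probability $\delta/(2J)$, estimates $G_l$ to within $CL^{16}/\sqrt{n'}$. The sum of these estimates has error at most $CJ^{3/2}L^{16}/\sqrt n\leq CL^{19}/\sqrt n$. \quad$\blacksquare$

\section*{Proof of Theorem 3}

We may assume $n\geq CL^{76}$. Keep the pilot, the blocks, and the notation of the preceding proof. Let $\mathcal A$ consist of $\lceil\sqrt n\rceil$ of the points $Z_{2m+1},\dots,Z_{3m}$, called \emph{anchors}. Call $Z_{3m+1},\dots,Z_{4m}$ the \emph{reserve}.

For each pair of rows $(x,y)$, apply Lemma \ref{structure} to the values $K(x,Z_j)-K(y,Z_j)$, obtaining $\ell(x,y)$ and $\mathbf g(x,y)$. With $t_l$ as in (\ref{tl}), define for each block and anchor
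\[
s_{l,a}=\sum_{j\in B_l}K(a,Z_j),\qquad
\Gamma_{l,a}(x)=\{t_l(x)+\mathbf g(x,a)^T\mathbf v:\mathbf v\in Q\}.
\]
The grid of candidate thresholds is
\[
\Gamma=\bigcup_{l=1}^J\ \bigcup_{a\in\mathcal A}\ \bigcup_{i\in B_l}\big(s_{l,a}+\Gamma_{l,a}(Z_i)\big).
\]
It is computed from the sample and has a deterministic index set of size at most $n^2|Q|\leq2^{CL^2}$.

\begin{lemma}\label{net}
Let $w=C_0L^6/\sqrt n$, with $C_0$ a sufficiently large absolute constant. With probability at least $1-\delta/2$, every compact interval $I$ with $P\{x:T(x)\in I\}\geq w$ meets $\Gamma$. This includes intervals consisting of one point.
\end{lemma}

\noindent\emph{Proof.}
Let $\lambda(x)$ be the least $\lambda\geq0$ with $P\{y:\ell(x,y)\leq\lambda\}\geq w/2$. It depends on the sample only through the pilot. Call $x$ \emph{regular} if
\begin{enumerate}
\item[(i)] $P\{y:|T(x)-T(y)|<\ell(x,y)/2\}\leq1/n$;
\item[(ii)] some anchor satisfies $\ell(x,a)\leq\lambda(x)$;
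\item[(iii)] for every anchor $a$, some block is clean for the pair $(x,a)$.
\end{enumerate}
Fix $x$. By Lemma \ref{structure}(c) and Markov's inequality, (i) fails with probability at most $n\delta_0$. The anchors are independent of the pilot, so (ii) fails with probability at most $e^{-w\sqrt n/2}\leq\delta_0$. They are also independent of the blocks, so by Lemma \ref{structure}(b), (iii) fails with probability at most $n\delta_0$. Hence, with probability at least $1-\delta/4$, the irregular rows have measure at most $1/n$.

We also need the blocks to meet all large sets of the form
\[
C_{l,a}(I')=\{x:\Gamma_{l,a}(x)\cap I'\neq\emptyset\},\qquad I'\text{ a compact interval}.
\]
For fixed $l$ and $a$, this family is determined by the points outside $B_l$. It cuts out at most $S=(2n'|Q|+1)^2$ subsets of any $2n'$ points. The net theorem \cite{BEHW} states that, if $\gamma n'\geq8$, the probability that $n'$ independent points miss some member of such a family having measure greater than $\gamma$ is at most $2S\,2^{-\gamma n'/2}$. Take $\gamma=CL^4/n$ and use a union bound over $l$ and $a$. With probability at least $1-\delta/4$, every $C_{l,a}(I')$ of measure greater than $\gamma$ contains some $Z_i$ with $i\in B_l$.

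Suppose that both events occur, and let $I$ be as in the lemma, with length $|I|$. Take a regular $x$ with $T(x)\in I$. By (i),
\[
P\{y:\ell(x,y)\leq2|I|\}\geq w-1/n\geq w/2 .
\]
Thus $\lambda(x)\leq2|I|$, and by (ii) some anchor has $\ell:=\ell(x,a)\leq2|I|$. By (iii), some block $B_l$ is clean for $(x,a)$. Lemma \ref{structure}(a) gives an integer vector $\mathbf v$, with entries bounded by $n^2$, such that
\[
|T(x)-s_{l,a}-t_l(x)-\mathbf g(x,a)^T\mathbf v|\leq\ell/4 .
\]

If $\ell=0$, then $T(x)$ itself belongs to $s_{l,a}+\Gamma_{l,a}(x)$. If $\ell>0$, vary the last coordinate of $\mathbf v$ by at most $2n$. The vector stays in $Q$, and the corresponding points have spacing $\ell/(4n)$ and span $[T(x)-\ell/4,T(x)+\ell/4]$. Since $|I|\geq\ell/2$, the interval $I$ contains one of the two halves of this range, and hence one of these points. In either case $x\in C_{l,a}(I-s_{l,a})$.

The sets $C_{l,a}(I-s_{l,a})$ therefore cover measure at least $w/2$. There are $J\lceil\sqrt n\rceil\leq CL^2\sqrt n$ of them, so for large $C_0$ one has measure greater than $\gamma$. It contains some $Z_i$ with $i\in B_l$, which means that $I$ meets $\Gamma$. \quad$\blacksquare$

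\medskip
Condition on all points outside the reserve. A candidate $\tau\in\Gamma$ arising from $Z_i$ is then a known constant plus the sum of $K(Z_i,Z_j)$ over the reserve. Hence $T(x)-\tau$ is an additive score in the reserve, with the known kernel $K(x,z)-K(Z_i,z)$. Apply Theorem \ref{t2} to each candidate, with failure probability $\delta/(2n^2|Q|)$. With probability at least $1-\delta/2$, all the values $F(\tau)$ are estimated to within $C(L^2)^{19}/\sqrt m$. Truncate the estimates to $[0,1]$.

Let $\hat F(s)$ be the estimate at the largest candidate $\tau\leq s$, or zero if there is none. The interval $(\tau,s]$, or $(-\infty,s]$ in the latter case, contains no candidate. On the event of Lemma \ref{net}, each of its compact subintervals has probability less than $w$ under $F$, so the interval itself has probability at most $w$. This proves (\ref{main}). \quad$\blacksquare$

\section*{Proof of Theorem 4}

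For $\mathbf A\in\mathcal L$, let $F_{i,\mathbf A}$ be the distribution function of $\mathbf x^T\mathbf A(\bar{\mathbf x}_0-\bar{\mathbf x}_1)$ under $\mathbf x\sim\Pi_i$. Given the sample from class $1-i$, this score has the form (\ref{score}), with
\[
K(\mathbf x,\mathbf z)=(-1)^i\mathbf x^T\mathbf A\mathbf z/n_i,\qquad
t(\mathbf x)=(-1)^{1-i}\mathbf x^T\mathbf A\bar{\mathbf x}_{1-i}.
\]
Apply Theorem \ref{t3} with $\delta=1/(n_i|\mathcal L|)$ and take a union bound over $\mathcal L$. Since all deviations are at most one,
\[
E\Big[\max_{\mathbf A\in\mathcal L}\sup_s|\hat F_{i,\mathbf A}(s)-F_{i,\mathbf A}(s)|^2\Big]\leq\frac{C\log^{76}(n_i|\mathcal L|)}{n_i}.
\]
For the selected pair $(\mathbf A,\tau)$, the true error is $\alpha_0F_{0,\mathbf A}(\tau)+\alpha_1(1-F_{1,\mathbf A}(\tau))$. Define $\hat\varepsilon$ by substituting the estimated distribution functions. Minkowski's inequality gives (\ref{rms}).

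The squared bound holds for every $(\Pi_0,\Pi_1)$, so it survives averaging over any prior. The estimator $\hat\varepsilon^B$ minimizes this averaged mean-square error and therefore satisfies it too. \quad$\blacksquare$

\end{document}
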